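# Forecasting Policy Value from Pilot Data in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Before paying for a large experiment, a practitioner would like pilot data to say how good the resulting policy will be. We study this question for linear contextual bandits with $d$ features, at most $K$ actions, and a known but arbitrary context distribution. For any fixed full-rank pilot design with Gaussian noise, we estimate the optimal policy value with error $O(W/\sqrt H)$. Here $W$ is the order of the minimax suboptimality of a policy learned from the pilot, $H=\max\{1,\log D/\sqrt K\}$, and $D\ge2$ is an effective number of contexts. The same estimator forecasts the value reached by Gaussian follow-up studies. For a balanced pilot on $m$ unrelated contexts, this rate is optimal up to a factor $\log^2K$, and the advantage of forecasting over learning disappears at $K=(\log m)^{2+o(1)}$. If the pilot can be designed and $K\le\log^2d$, then $O(d\sqrt K\log K/(\epsilon^2\log d))$ samples give accuracy $\epsilon$ for any rewards with bounded second moment. If $K\ge(\log d)^{3+\gamma}$ for a fixed $\gamma>0$, some context distribution forces every adaptive pilot to use $\Omega(d/\epsilon^2)$ samples.

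**Keywords:** linear contextual bandits, pilot studies, value estimation, learning curves, approximate degree

## 1 Introduction

A conventional pilot study estimates an effect size, which determines whether a full study is worthwhile and how large it should be. A study that learns a contextual policy needs two analogous quantities: the value of the best policy, and the value that a given sample size will reach. These are hard to estimate because a pilot is usually too small to find a good policy. Evaluating the fitted policy under the fitted model can have a bias as large as the policy's worst-case suboptimality.

Jörke et al. [5] raised the problem of forecasting the benefit of further experimentation. Building on the sampler-planner of Zanette et al. [17], they convert a pilot into an equivalent number of optimally collected samples. Their index does not use the observed rewards, so it cannot distinguish a population with much to gain from one with nothing to gain.

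Other work estimates the optimal value directly. Kong et al. [8] obtain a $\sqrt d$ dependence on the dimension for Gaussian contexts. Lee et al. [10] extend this to well-conditioned contexts with a fourth-moment condition, at a cost exponential in $1/\epsilon$. They prove an $\Omega(d/\epsilon^2)$ lower bound for $K\ge d$. They also prove an $\Omega(d)$ bound for two actions when their assumption of known, well-conditioned second moments fails. For two actions and unrelated contexts, the problem reduces to $\ell_1$-norm estimation, where polynomial approximation saves a logarithmic factor [3, 11]; Koch et al. [7] apply this to policy values. The problem without contexts is studied in [18].

In this work, we ask how far beyond its own size a pilot can see when the context distribution is known but otherwise unrestricted. We show that the logarithmic saving extends to arbitrary linear features and to forecasts of the learning curve, but is divided by $\sqrt K$. We prove that this square root is necessary, up to powers of $\log K$, for the standard balanced pilot. We also show that polylogarithmically many actions can force $\Omega(d/\epsilon^2)$ samples from any adaptive pilot, where the corresponding bound in [10] uses $d$ actions.

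The square root is the approximate degree of the OR function [14], which also governs approximate inclusion–exclusion [12]. Our estimator combines this fact with simulation–extrapolation [4]. Its logarithmic horizon parallels the one for unseen species [15]. Our lower bounds adapt moment matching [3, 11], composition of dual polynomials [2], and an expansion argument from the study of constraint satisfaction [1].

## 2 Setting

Contexts $s$ are drawn from a known distribution $\mu$, which idealizes the large offline context set of [5, 17]. Each context has at most $K\ge2$ actions, with known features $\phi(s,a)\in\mathbb R^d$ of norm at most one. By repeating actions, we may assume there are exactly $K$. Let $\Phi_s$ be the $K\times d$ matrix of their features. The mean reward is $\phi(s,a)^\top\theta$ for an unknown, unrestricted $\theta\in\mathbb R^d$, and the optimal value is
$$V^\star(\theta)=\mathbb E_{s\sim\mu}\max_a\phi(s,a)^\top\theta .$$
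We write $c,C$ for positive absolute constants, and $\|\cdot\|_1$ for the total mass norm of a signed measure.

**Initial Data:** A *Gaussian pilot* has fixed features $\phi_1,\dots,\phi_n$, independent standard Gaussian reward noise, and $\Sigma=\sum_i\phi_i\phi_i^\top\succ0$. Conditioning on the features covers designs chosen without reference to rewards. The least-squares estimate is $\hat\theta=\theta+\xi$, where $\xi\sim\mathcal N(0,\Sigma^{-1})$.

A *sampled pilot* has a Poisson$(n)$ number of i.i.d. triples $(s_i,a_i,r_i)$, collected by a known non-adaptive policy. Rewards may have any distribution with linear mean and $\mathbb E[r^2\mid s,a]\le1$. In this case we put $\Sigma=n\,\mathbb E[\phi\phi^\top]$ and assume $\Sigma\succ0$. This allows $n<d$.

**Dataset Quality:** For either kind of pilot, take $\xi\sim\mathcal N(0,\Sigma^{-1})$ and define
$$W=\mathbb E\,V^\star(\xi),\qquad \rho=\sup_{\|v\|_\Sigma\le1}\mathbb E_s\|\Phi_sv\|_\infty,\qquad D=\frac{W^2}{\rho^2},\qquad H=\max\Big\{1,\frac{\log D}{\sqrt K}\Big\}. \tag{1}$$

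The Gaussian width $W$ measures how well a Gaussian pilot can *learn* (compare [13]). The greedy policy has expected suboptimality at most $W$. Conversely, under the prior $\theta\sim\mathcal N(0,\Sigma^{-1})$, the posterior mean has covariance $\Sigma^{-1}/2$, so every learner loses at least $(1-2^{-1/2})W$ on average. Multiplying $\Sigma$ by $H$ divides $W$ by $\sqrt H$.

Our basic example is the *balanced pilot*. It is a Gaussian pilot with $m$ equally likely contexts and a separate coordinate for each context–action pair, each observed $\sigma^{-2}$ times. Then
$$W\asymp\sigma\sqrt{\log K},\qquad \rho=\sigma/\sqrt m,\qquad H\asymp\max\{1,\log m/\sqrt K\}.$$

## 3 Algorithm

Adding noise to $\hat\theta$ simulates a smaller study. We extrapolate from such simulations to a larger one. Our bound on the extrapolation error grows exponentially with the number of actions compared at once, so we first reduce that number to about $\sqrt K$.

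### 3.1 Reducing the Number of Actions

For $x\in\mathbb R^K$, let $B_j(x)$ be the expected maximum of $j$ coordinates drawn uniformly with replacement. Let $n_K=\lceil2\sqrt K\rceil$, and let $T_n$ be the Chebyshev polynomial of degree $n$. For $\ell\ge1$, define coefficients $c_{\ell j}$ by
$$\Psi_\ell(u)=(1-u)\left(\frac{1-T_{n_K}(1-2u)}{2n_K^2u}\right)^{\ell+1}=\sum_{j=1}^{q_\ell}c_{\ell j}(1-u)^j .$$
This polynomial has degree $q_\ell=1+(\ell+1)(n_K-1)\le5\ell\sqrt K$. Our substitute for the maximum is $M_\ell=\sum_jc_{\ell j}B_j$.

### 3.2 Extrapolation Strategy

Given $k$, let $z_i=1+i/k$ for $0\le i\le k$, and let $L_i$ be the Lagrange basis polynomials for these nodes. Put
$$\alpha_i(t,q)=L_i(t)\,(t/z_i)^{q/2+2}.$$

**Algorithm 1** Value Forecaster

1. **input:** $\hat\theta$, $\Sigma$, $\mu$, and a depth $J\ge0$.
2. Set $k=\lceil64\sqrt K\rceil4^J$.
3. For $z\ge1$, define $\widehat U_\ell(z)=\mathbb E_{s,\xi'}M_\ell\big(\Phi_s(\hat\theta+\sqrt{z-1}\,\xi')\big)$, where $\xi'\sim\mathcal N(0,\Sigma^{-1})$ is independent noise.
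4. For $j=1,\dots,J$, set $\ell=J-j+1$ and
$$\widehat G_j=\sum_{i=0}^k\alpha_i(4^{-j},q_\ell)\big[\widehat U_\ell(z_i)-\widehat U_\ell(4z_i)\big].$$
5. **output:** $\hat f(\hat\theta)=V^\star(\hat\theta)+\sum_{j=1}^J\widehat G_j$.

## 4 Main Results

**Theorem 1.** *Fix a context distribution, a Gaussian pilot and $\Lambda>0$. Run Algorithm 1 with the largest $J\ge1$ satisfying $200\sqrt K\,4^J\le\Lambda$, or with $J=0$ if there is none. For every $\theta$,*
$$\big(\mathbb E|\hat f(\hat\theta)-V^\star(\theta)|^2\big)^{1/2}\le\mathcal E:=200\,W\min\Big\{1,\frac{K^{1/4}}{\sqrt\Lambda}\Big\}+e^\Lambda\rho. \tag{2}$$
*If $D\ge2$, the choice $\Lambda=\frac14\log D$ gives $\mathcal E\le CW/\sqrt H$.*

Thus the pilot estimates the optimal value as accurately, up to a constant, as a study $H$ times larger can learn a policy in the worst case.

Next consider any Gaussian follow-up study with information matrix $N\Gamma$, where $\Gamma\succ0$ need not be related to $\Sigma$. Let $\mathcal V(N)$ be the expected true value of its greedy policy.

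**Theorem 2.** *In the setting of Theorem 1, for every $\Gamma\succ0$, $N>0$ and $h\in(0,1]$, there is a forecast computed from the pilot whose root-mean-square distance from the interval*
$$\big[\mathcal V\big(N/(1+h)^2\big),\ \mathcal V(N)\big]$$
*is at most $3\mathcal E/h$, for every $\theta$.*

This supplies an analogue of power analysis: it relates sample size to attained value, with an explicit tolerance in each. The pilot itself need not be Gaussian.

**Theorem 3.** *For every sampled pilot, there are estimators with the guarantees of Theorems 1 and 2. Moreover, if $K\le\log^2d$, then every known context distribution admits a sampled pilot of expected size*
$$n\le C\,\frac{d\sqrt K\log K}{\epsilon^2\log d}$$
*from which $V^\star$ can be estimated with root-mean-square error at most $\epsilon$.*

This size is $o(d/\epsilon^2)$ when $K\le(\log d)^{2-\gamma}$ for a fixed $\gamma>0$. It requires no bound on the condition number or fourth moments of the whitened features. The next result shows that the dependence on $K$ in Theorem 1 is essentially correct.

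**Theorem 4.** *Consider the balanced pilot with $m$ larger than an absolute constant and $K\ge2$. For every estimator $\widehat V$ there is a $\theta$ such that, with probability at least $1/3$,*
$$|\widehat V-V^\star(\theta)|\ge\frac{cW}{\sqrt H\log^2K}.$$
*If $K\ge(\log m)^{2+\gamma}$ for some $\gamma>0$, the right side can be replaced by $c_\gamma W$.*

Theorems 1 and 4 locate a phase transition. For $K=o(\log^2m)$, the balanced pilot estimates the optimal value with error $o(W)$. For $K\ge(\log m)^{2+\gamma}$, estimating it is as hard as learning a policy, up to a constant. Since $\mathcal V(N)\to V^\star$ uniformly in $\theta$, the lower bounds also limit forecasts for large $N$.

Theorem 4 concerns a given design. With somewhat more actions, there is a barrier for all designs.

**Theorem 5.** *For each $\gamma>0$ there are $c_\gamma,d_\gamma>0$ with the following property. Let $d\ge d_\gamma$, $K\ge(\log d)^{3+\gamma}$ and $\epsilon\le c_\gamma$. There is a known context distribution for which any adaptive algorithm needs at least $c_\gamma d/\epsilon^2$ samples to estimate $V^\star$ within $\epsilon$ with probability $2/3$. This holds with standard Gaussian noise and mean rewards restricted to $[-1,1]$.*

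## 5 Proofs

Auxiliary notation is local to each subsection.

### 5.1 Proof of Theorem 1

Let $\bar\phi_s$ be the average feature in context $s$. Put
$$|v|_s=\max_a|(\phi(s,a)-\bar\phi_s)^\top v|,\qquad w_s=\mathbb E\max_a\phi(s,a)^\top\xi .$$
Then $\mathbb E_sw_s=W$. By symmetry of $\xi$, we have $\mathbb E|\xi|_s\le2w_s$.

**Lemma 1.** *We have $\sum_j|c_{\ell j}|\le14^{q_\ell}$. The function $\max-M_\ell$ is $4^{-\ell}$-Lipschitz in $\|\cdot\|_\infty$, and is unchanged when a constant is added to all coordinates.*

*Proof.* With $u=\sin^2\varphi$, the fraction defining $\Psi_\ell$ equals $\sin^2(n_K\varphi)/(n_K\sin\varphi)^2$. Hence $\Psi_\ell(0)=1$, $0\le\Psi_\ell\le1$ on $[0,1]$, and $\Psi_\ell(i/K)\le(4i)^{-\ell-1}$ for $1\le i\le K$.

Order the coordinates as $x_{(1)}\ge\dots\ge x_{(K)}$. A sample of $j$ coordinates misses the top $i$ with probability $(1-i/K)^j$. Since $\sum_jc_{\ell j}=1$,
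$$\max(x)-M_\ell(x)=\sum_{i=1}^{K-1}\Psi_\ell(i/K)\,(x_{(i)}-x_{(i+1)}).$$
Order statistics are 1-Lipschitz, and $2\sum_i(4i)^{-\ell-1}\le4^{-\ell}$. This proves the claims about $\max-M_\ell$.

By Bernstein's inequality, a degree-$q$ polynomial bounded by one on $[-1,1]$ has modulus at most $\max_\pm|w\pm\sqrt{w^2-1}|^q$ at $w\in\mathbb C$. Taking $w=2y-1$ gives $|\Psi_\ell(1-y)|\le7^{q_\ell}$ for $|y|=1$. Cauchy's estimate yields $\sum_j|c_{\ell j}|\le q_\ell7^{q_\ell}\le14^{q_\ell}$. ∎

**Lemma 2.** *Let $f$ be the maximum of at most $q$ of the linear forms $\theta\mapsto\phi(s,a)^\top\theta$, and let*
$$g(z)=\mathbb Ef(\theta+\sqrt z\,\xi)-\mathbb Ef(\theta+2\sqrt z\,\xi).$$
*For $0<t<1$, we have $\sum_i|\alpha_i(t,q)|\le(4e)^k$ and*
$$\Big|g(t)-\sum_i\alpha_i(t,q)g(z_i)\Big|\le9w_s\sqrt t\;2^{q/2}e^{-kt/4}.$$

*Proof.* The first claim follows by summing $|L_i(t)|\le(2k)^k/(i!(k-i)!)$.

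For the second, subtract $\bar\phi_s^\top\theta$ from $f$, which does not change $g$. Change coordinates so that $\Sigma=I$. Now $f$ depends only on the projection onto a subspace $E$ of dimension $q'\le q$. The function
$$u(z)=\int_E\big(f(\theta+y)-f(\theta)\big)(2\pi z)^{-q'/2}e^{-\|y\|^2/(2z)}\,dy$$
is holomorphic on $\operatorname{Re}z>0$, and $g(z)=u(z)-u(4z)$ for real $z>0$.

The modulus of the kernel is $(|z|/\operatorname{Re}z)^{q'/2}$ times a Gaussian density of variance $|z|^2/\operatorname{Re}z$. Therefore the extension of $g$ satisfies
$$|g(z)|\le6w_s\Big(\frac{|z|}{\operatorname{Re}z}\Big)^{q/2}\frac{|z|}{\sqrt{\operatorname{Re}z}}.$$
Set $v(z)=(t/z)^{q/2+2}g(z)$. On $\operatorname{Re}z\ge t/2$,
$$|v(z)|\le6\sqrt2\,w_s2^{q/2}t^{3/2}/|z|.$$

Let $\omega(z)=\prod_i(z-z_i)$. Apply the residue theorem on this half-plane, where the large arc contributes zero in the limit. This gives
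$$\Big|v(t)-\sum_iL_i(t)v(z_i)\Big|\le\frac1{2\pi}\int_{\operatorname{Re}z=t/2}\Big|\frac{\omega(t)}{\omega(z)}\Big|\frac{|v(z)|}{|z-t|}\,|dz|.$$
On this line, $|z-t|=|z|$ and $\int|z|^{-2}|dz|=2\pi/t$. Also,
$$\Big|\frac{\omega(t)}{\omega(z)}\Big|\le\prod_i\frac{z_i-t}{z_i-t/2}\le e^{-kt/4}.$$
Combining these bounds proves the lemma. ∎

**Bias:** Define
$$U(z)=\mathbb EV^\star(\theta+\sqrt z\xi),\qquad U_\ell(z)=\mathbb EM_\ell\big(\Phi_s(\theta+\sqrt z\xi)\big).$$
Then $\mathbb E\widehat U_\ell(z)=U_\ell(z)$ for $z\ge1$, and $\mathbb EV^\star(\hat\theta)=U(1)$. Convexity and subadditivity give $0\le U(4^{-J})-V^\star(\theta)\le2^{-J}W$. Moreover,
$$U(4^{-J})=U(1)+\sum_{j=1}^J\big[U(4^{-j})-U(4^{-j+1})\big].$$

Fix $j$, and put $t=4^{-j}$ and $\ell=J-j+1$. By Lemma 1, replacing $U$ by $U_\ell$ in the $j$th bracket changes it by at most $2\cdot4^{-\ell}\sqrt t\,W$. By Lemmas 1 and 2, the new bracket differs from $\mathbb E\widehat G_j$ by at most
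$$9W\sqrt t\,(14\sqrt2)^{q_\ell}e^{-kt/4}\le9\cdot4^{-\ell}\sqrt t\,W.$$
Here we used $14\sqrt2<e^3$, $q_\ell\le5\ell\sqrt K$ and $kt/4\ge16\sqrt K\,4^{\ell-1}\ge16\ell\sqrt K$. Summing over $j$ bounds the total bias by $7\cdot2^{-J}W$.

**Variance:** Each $B_j$ is 1-Lipschitz in $\|\cdot\|_\infty$. For $J\ge1$ we have $q_J\le k/50$, so $\hat f$ is Lipschitz in $\|\cdot\|_\Sigma$ with constant at most
$$\rho\big(1+2J(4e)^k14^{q_J}\big)\le\rho e^{3k}\le\rho e^\Lambda.$$
For $J=0$, the constant is at most $\rho$. The Gaussian Poincaré inequality bounds the standard deviation by this constant.

Finally, $200\sqrt K4^{J+1}>\Lambda$, which gives (2). When $\Lambda=\frac14\log D$, its last term is $WD^{-1/4}\le CW/\sqrt H$. ∎

### 5.2 Proof of Theorem 2

Let $\zeta\sim\mathcal N(0,(N\Gamma)^{-1})$ and $u(x)=\mathbb EV^\star(\theta+x\zeta)$. For $y>0$, let $\pi_y$ be greedy for $\theta+y\zeta$. Then
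$$u(x)\ge\mathcal V(N/y^2)+x\,\mathbb E\big[\phi(s,\pi_y(s))^\top\zeta\big],$$
with equality at $x=y$. Using this for $y=1$ and $y=1+h$ gives
$$\mathcal V\big(N/(1+h)^2\big)\le\frac{(1+h)u(1)-u(1+h)}h\le\mathcal V(N).$$
Estimate $u(x)$ by $\mathbb E_\zeta\hat f(\hat\theta+x\zeta)$. Since (2) holds at every parameter, Minkowski's inequality bounds the root-mean-square error of this estimate by $\mathcal E$. The middle expression is therefore estimated within $(2+h)\mathcal E/h$. ∎

### 5.3 Proof of Theorem 3

We transfer each Lipschitz estimator $f(\hat\theta)$ from the Gaussian pilot to the sampled pilot, preserving its mean and not increasing its variance. The calculation is an instance of the Poisson chaos expansion [9].

Change coordinates so that $\Sigma=I$. Let $F(\vartheta)=\mathbb Ef(\vartheta+\xi)$ and $y_i=r_i\phi(s_i,a_i)$, and define
$$\widetilde f=\Big[\prod_i(1+y_i^\top\nabla)F\Big](0).$$
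The $y_i$ form a Poisson process whose intensity has first moment $\theta$ and second moment $S\preceq I$.

Suppose first that $f$ is a polynomial. The Poisson product formula gives $\mathbb E\widetilde f=e^{\theta^\top\nabla}F(0)=F(\theta)$. Applied to two copies of $F$, it gives
$$\mathbb E\widetilde f^{\,2}=e^{\theta^\top\nabla+\theta^\top\nabla'+\nabla^\top S\nabla'}F(\vartheta)F(\vartheta')\Big|_{\vartheta=\vartheta'=0}
=\sum_{j\ge0}\frac{\langle\nabla^jF(\theta),S^{\otimes j}\nabla^jF(\theta)\rangle}{j!}.$$
This is at most $\sum_j\|\nabla^jF(\theta)\|^2/j!$, which equals $\mathbb Ef(\theta+\xi)^2$ by the Hermite expansion.

For Lipschitz $f$, choose polynomials $f_j\to f$ in $L^2(\mathcal N(\theta,I))$. By the bound just proved, $\widetilde f_j$ is Cauchy in $L^2$. Each derivative of $F$ at zero is a continuous linear functional of $f$ on this Gaussian $L^2$ space. Since the pilot is almost surely finite, $\widetilde f_j\to\widetilde f$ almost surely. The mean identity and the second-moment bound thus pass to the limit. Applying the transfer to Sections 5.1 and 5.2 proves the first claim.

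For the second claim, restrict to the span of the features if necessary. We use the Kiefer–Wolfowitz argument [6] in the distributional setting of [16]. Choose a policy maximizing $\log\det A$ over the compact convex set of attainable matrices $A=\mathbb E[\phi\phi^\top]$. First-order optimality gives $\mathbb E_s\max_a\|\phi(s,a)\|_{A^{-1}}^2\le d$.

Mix this policy equally with uniform assignment. Then $W\le2\sqrt{d\log K/n}$ and $\rho\le\sqrt{2K/n}$. With $\Lambda=\frac14\log d$ and $K\le\log^2d$, bound (2) gives $\mathcal E^2\le Cd\sqrt K\log K/(n\log d)$. ∎

### 5.4 Proof of Theorem 4

**Lemma 3.** *Let $g:[0,1]\to[0,1]$ be continuous, with $g(0)=0$ and $g(u_0)\ge1/2$. Let $q\ge0$ be an integer with $9q^2u_0\le1$. There are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments through order $q$ and $\int g\,d(\nu_1-\nu_0)\ge1/5$.*

*Proof.* Suppose a polynomial $P$ of degree at most $q$ were uniformly within $0.1$ of $g$. Markov's inequality gives $\|P'\|_\infty\le2q^2\|P-\frac12\|_\infty\le1.2q^2$. Then $0.3\le P(u_0)-P(0)\le1.2/9$, a contradiction.

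By Hahn–Banach, there is a signed measure of norm one that annihilates these polynomials and integrates $g$ to at least $0.1$. Its positive and negative parts each have mass $1/2$. Normalize them. ∎

**Lemma 4.** *For $2\le\lambda\le K$, there are $\Delta\ge c\log^2\lambda/\log K$ and probability measures $P_0,P_1$ on $\mathbb R$ such that:*

1. *Each consists of atoms in $(-\infty,0]\cup\{\Delta\}$ and a density whose integral against $1+x^2$ is at most $\min\{1,\Delta^2\}/(100K)$.*
2. *$P_0\{\Delta\}=0$ and $P_1\{\Delta\}\ge1/\lambda$.*
3. *$\|(P_1-P_0)*\mathcal N(0,\tau^2)\|_1\le Ce^{-\tau^2/10}$ for all $\tau\ge1$.*

*Proof.* Let $p=\lceil C_0\log K\rceil$ for a large absolute constant $C_0$. Put $R=p/100$ and $\Delta=R\log^2\lambda/(4p^2)\le R$.

Let $y_0,\dots,y_p$ be the Chebyshev extremal points on $[-R,0]$, with Lagrange basis $l_i$. The measure $\psi_0=\delta_\Delta-\sum_il_i(\Delta)\delta_{y_i}$ annihilates polynomials of degree at most $p$. The signs of $l_i(\Delta)$ alternate, so
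$$\sum_i|l_i(\Delta)|=T_p(1+2\Delta/R)\le e^{2p\sqrt{\Delta/R}}=\lambda.$$

Fix a real even Schwartz function $\chi$ whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. Four integrations by parts in the Fourier integral give $(1+x^2)^2|\chi^{(p)}(x)|\le Cp^42^p$. Hence $\int(1+x^2)|\chi^{(p)}|\le C3^p$.

Expand $\chi(x-y)$ in $y$ by Taylor's formula with integral remainder of order $p$. The measure $\psi_0$ removes the polynomial part. Using $1+x^2\le2(1+(x-y)^2)(1+y^2)$, we obtain
$$\int(1+x^2)|\psi_0*\chi|\le C(\lambda+1)(1+R^2)\frac{(3R)^p}{p!}\le CKp^212^{-p}.$$
Since $\Delta\ge c/p$, this is at most $\min\{1,\Delta^2\}/(100K)$ for large $C_0$.

Set $\psi=\psi_0-\psi_0*\chi$. Its Fourier transform vanishes on $[-1,1]$. Its positive and negative parts therefore have equal mass $Z$, and $1\le Z\le(\lambda+2)/2\le\lambda$. The measures $P_1=\psi_+/Z$ and $P_0=\psi_-/Z$ satisfy the first two properties.

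For the third, define $g$ by $\hat g(\omega)=e^{-\tau^2\omega^2/2}(1-\hat\chi(2\omega))$. Then $\psi*\mathcal N(0,\tau^2)=\psi*g$. Since $\hat g$ vanishes on $[-\frac12,\frac12]$,
$$\|g\|_1\le C(\|\hat g\|_1+\|\hat g''\|_1)\le C\tau^4e^{-\tau^2/8}\le Ce^{-\tau^2/10}.$$
Finally, $\|\psi\|_1/Z=2$. ∎

**The priors:** Fix $\lambda\in[2,K]$, and set
$$q=\Big\lfloor\tfrac13\sqrt{K/\lambda}\Big\rfloor,\qquad\tau^2=C_1\Big(\log K+\frac{\log m}{q+1}\Big).$$
By scaling, we may assume that each coordinate is observed with noise level $\sigma=\tau$. For large $C_1$, the norm $\beta$ in property 3 satisfies $K\beta\le m^{-1/(q+1)}/100$.

Apply Lemma 3 to $g(u)=1-(1-uP_1\{\Delta\})^{K-1}$ with $u_0=\lambda/K$. Under prior $i\in\{0,1\}$, generate the contexts independently as follows. Draw $u\sim\nu_i$. Give one action mean zero, and draw the other means independently from $(1-u)P_0+uP_1$.

**Indistinguishability:** Given $u$, the law of one context's observations is a polynomial in $u$. Its $j$th coefficient has norm at most $(K\beta)^j$. Moment matching removes all terms through order $q$, so the two mixtures differ in norm by at most
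$$\sum_{j>q}(K\beta)^j\le\frac1{50m}.$$
The two laws of the entire pilot have total variation distance at most $1/100$.

**Separation:** Let $X$ be the largest mean in one context. Property 1 gives
$$\Delta g(u)\le\mathbb E[X\mid u]\le\Delta g(u)+\Delta/100,\qquad \mathbb EX^2\le2\Delta^2.$$
The prior means of $V^\star$ thus differ by at least $\Delta/6$. For $m\ge12000$, Chebyshev's inequality puts $V^\star$ within $\Delta/24$ of its prior mean with probability at least $0.9$.

Test between the priors by comparing $\widehat V$ with the midpoint of the two means. The two error probabilities sum to at least $0.99$. Hence, under one prior, $|\widehat V-V^\star|\ge\Delta/24$ with probability greater than $1/3$. The same is then true at some fixed $\theta$. Undoing the scaling, this error is at least
$$\frac{c\,\sigma\log^2\lambda}{\log K\,\sqrt{\log K+\sqrt{\lambda/K}\,\log m}}.$$
Taking $\lambda=2$ proves the first claim. Taking $\lambda=\max\{2,K^{\gamma/(2+\gamma)}\}$ proves the second. ∎

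### 5.5 Proof of Theorem 5

We may assume $\gamma\le1$. By the Gilbert–Varshamov bound, there is $\alpha\in(0,1)$, depending only on $\gamma$, with the following property. For all large $r$, there is a linear code $\mathcal C\subset\mathbb F_2^r$ of size at most $2^{\gamma r/13}$ whose nonzero dual words all have weight greater than $\alpha r$. Set
$$q=\lceil2\log d\rceil,\quad j_0=1000q^2,\quad K_0=300000q^3,\quad r=4\lceil\log_2K_0\rceil,$$
$$C_\alpha=\lceil2^{24/\alpha}\rceil,\quad b=C_\alpha rj_0,\quad\beta=\frac{\alpha}{12C_\alpha},\quad\Delta=128\epsilon.$$
Take $c_\gamma$ small enough that $\Delta\le\beta$.

**The features:** There are sets $A_1,\dots,A_{K_0}\subset[b]$, each of size $r$, such that
$$\Big|\bigcup_{j\in I}A_j\Big|\ge(1-\alpha/8)r|I|\qquad\text{whenever }|I|\le j_0. \tag{3}$$
To see this, arrange $[b]$ in $r$ equal rows, and let each set choose a uniform cell from each row. For $j\le j_0$ given sets, each successive choice repeats an earlier one with conditional probability at most $1/C_\alpha$. Thus (3) fails for these sets with probability at most $2^{rj}C_\alpha^{-\alpha rj/8}\le2^{-2rj}$. A union bound succeeds because $K_0\le2^r$.

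Use $m=\lfloor d/b\rfloor$ equally likely contexts, each with its own block of $b$ coordinates. Each context has an action for every $j\le K_0$ and $w\in\mathcal C$. Its feature is $(-1)^w/\sqrt r$ on $A_j$ and zero elsewhere. There are $O((\log d)^{3+12\gamma/13})$ actions. For large $d$, this number is at most both $K$ and $2^{r/2}$.

**The priors:** Given $u\in[0,10]$, form $I\subset[K_0]$ by including each index independently with probability $p=9q^2u/K_0$. Draw $y$ uniformly from the subspace
$$Y_I=\{y\in\mathbb F_2^b:\ y|_{A_j}\in\mathcal C\text{ for all }j\in I\}.$$
The context's parameter is $(-1)^y\Delta/\sqrt r$, so all mean rewards lie in $[-\Delta,\Delta]$.

If $I\ne\emptyset$, the best mean is exactly $\Delta$. If $I=\emptyset$, each mean is sub-Gaussian with variance proxy $\Delta^2/r$. The expected best mean is then at most $\Delta\sqrt{\log2}<0.84\Delta$.

Apply Lemma 3 on $[0,1]$ to $g(u)=1-(1-p)^{K_0}$, with $u_0=1/(9q^2)$. Under prior $i$, generate the contexts independently with $u\sim\nu_i$. The prior means of $V^\star$ differ by at least $0.16\Delta/5\ge4\epsilon$. Under either prior, its standard deviation is at most $\Delta/\sqrt m=o(\epsilon)$.

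It therefore suffices to show that $n=\lfloor\beta^3mb/(4\Delta^2)\rfloor$ adaptive rounds produce transcripts at total variation distance $o(1)$.

**Reduction to a decision tree:** Since $n/m\gg\log d$, with probability $1-o(1)$ each context appears at most $n_0=2n/m$ times. Stop the algorithm if this fails. By changing the prior of one context at a time, it suffices to prove distance $O(d^{-2})$ for any randomized algorithm making at most $n_0$ pulls in one context.

A pull can be simulated using one fresh unit-noise observation of each of its $r$ coordinates. Put $t=\lfloor\beta^2r/\Delta^2\rfloor\ge1$. The two possible laws of a coordinate's first $t$ observations have total variation distance at most $\beta$. They therefore share a component of mass $1-\beta$.

Mark each coordinate independently with probability $\beta$, and use this shared component for the unmarked ones. The simulation needs to read $y_i$ only if coordinate $i$ is marked or is observed more than $t$ times. At most $rn_0/t\le\beta b$ coordinates are of the second kind. At most $2\beta b$ are marked, except with probability $e^{-\beta b/3}=O(d^{-2})$.

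Conditioning on the simulation's randomness, we may thus consider a deterministic decision tree that reads at most $3\beta b=\alpha rj_0/4$ bits of $y$.

**What a leaf depends on:** Extend each leaf as follows. While some unopened set $A_j$ has more than $\alpha r/2$ coordinates already read, open it by reading the rest.

After $j$ openings, the opened sets cover at most $\alpha rj_0/4+j(1-\alpha/2)r$ coordinates. At $j=j_0$, this would contradict (3). Each extended leaf $\omega$ therefore has a set $O$ of fewer than $j_0$ opened indices. Let $L$ be its set of read coordinates.

Write $Q^I(\omega)$ for the probability of reaching $\omega$ when $y$ is uniform on $Y_I$. We claim that
$$Q^I(\omega)=Q^{I\cap O}(\omega)\qquad\text{if }|I\setminus O|\le j_0. \tag{4}$$

The law of $y|_L$ is determined by the vectors of $Y_I^\perp$ supported in $L$. Write such a vector as $\sum_{j\in I}v_j$, where $v_j$ is a dual word placed on $A_j$. Suppose $I'=\{j\in I\setminus O:v_j\ne0\}$ is nonempty.

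A coordinate lying in $a\ge2$ of these sets contributes $a\le2(a-1)$ shared incidences. By (3), there are at most $\alpha r|I'|/4$ shared incidences in all. Some $j\in I'$ therefore shares at most $\alpha r/4$ coordinates with the other sets in $I'$. It also has at most $\alpha r/2$ coordinates in $L$.

Since $v_j$ has weight greater than $\alpha r$, it has a nonzero coordinate outside both $L$ and those other sets. Opened sets lie in $L$, so nothing cancels this coordinate. This contradiction shows that $I'$ is empty and proves (4).

**Moment matching:** Let $Q_u$ be the law of the leaf given $u$. Define the polynomial in $u$
$$\widetilde Q_u(\omega)=\sum_{I\subset O}p^{|I|}(1-p)^{|O|-|I|}Q^I(\omega).$$
For $u\in[0,10]$, a binomial tail bound gives $\Pr(|I|>j_0)\le\delta:=4^{-j_0}$. By (4) and the independence of $I\cap O$ and $I\setminus O$,
$$(1-\delta)\widetilde Q_u(\omega)\le Q_u(\omega)\le\widetilde Q_u(\omega)+\Pr(|I|>j_0,\ \omega).$$
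Summing over leaves gives $\|\widetilde Q_u\|_1\le2$ and $\|Q_u-\widetilde Q_u\|_1\le3\delta$.

Put $p_1=90q^2/K_0$. For complex $u$ with $|u|=10$, termwise comparison gives
$$\|\widetilde Q_u\|_1\le\Big(\frac{1+p_1}{1-p_1}\Big)^{j_0}\|\widetilde Q_{10}\|_1\le2e^q.$$
By Cauchy's estimate, the coefficient of $u^j$ has norm at most $2e^q10^{-j}$. The measures $\nu_0,\nu_1$ are supported on $[0,1]$ and have equal moments through order $q$. Hence
$$\Big\|\int Q_u\,d(\nu_1-\nu_0)(u)\Big\|_1\le6\delta+2e^q\sum_{j>q}10^{-j}=O(d^{-2}).$$
Since $n\ge c_\gamma d/\epsilon^2$, the theorem follows. ∎

## 6 Conclusion

With a known context distribution, a fixed Gaussian pilot with $D\ge2$ can estimate the optimal value to the accuracy at which a study $\max\{1,\log D/\sqrt K\}$ times larger learns a policy. The balanced pilot shows that this factor cannot be improved in general, apart from powers of $\log K$.

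Two gaps remain. Theorems 1 and 4 differ by a factor $\log^2K$. For freely designed pilots, Theorems 3 and 5 place the threshold for estimation with $o(d/\epsilon^2)$ samples only between $(\log d)^{2-o(1)}$ and $(\log d)^{3+o(1)}$ actions. Our upper bounds also do not cover an unknown context distribution or pilots that adapt to rewards. The constants are large, and we make no claim about computational efficiency or performance at practical sample sizes.
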